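# On the Amount of Linear Information Needed to Learn a Function Class

Claude

*Autonomous unpublished manuscript*

Information-based complexity measures a function class by the number of linear measurements that determine each of its members to a given accuracy. Vapnik–Chervonenkis theory measures it by the number of points that it shatters. We compare the two when the error is taken in $L_p(P)$ for the worst distribution $P$. For every bounded, convex and symmetric class and every $1\le p<2$, the number of linear measurements needed for accuracy $\epsilon$ equals the fat-shattering dimension at scale $\epsilon$, up to constant factors in the number and in the scale. No compactness or rate of decay is assumed. The range of $p$ is exact: a logarithmic loss is unavoidable at $p=2$, and a polynomial loss beyond it. Without convexity, a bounded class that lies uniformly within $\epsilon$ of a class of pseudo-dimension $d$ is determined to accuracy $O(\epsilon)$ by $O(d\ln^2(1/\epsilon))$ measurements in $L_1$, and by $O(d\epsilon^{1-p}\ln(1/\epsilon))$ measurements in $L_p$ for $p>1$. Both orders are optimal among all linear operators. In the worst case, then, one linear measurement is worth about $1/\epsilon$ examples. All the upper bounds are attained by signed sums of labels.

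## 1. INTRODUCTION

A learner may be told about an unknown target $f\in\mathcal F$ through examples $(x,f(x))$, or through the values of general linear functionals of $f$. The first kind of knowledge is the subject of Vapnik–Chervonenkis theory [26]. There the cost of learning is governed by combinatorial quantities, such as the pseudo-dimension and the fat-shattering dimension (Alon *et al.* [1]). The second kind is the subject of information-based complexity (Traub *et al.* [23]). There the cost is expressed by the radius of information, which for convex symmetric classes is essentially the Gelfand width.

Ratsaby and Maiorov [18] brought the two theories together and asked how much a linear measurement is worth in comparison with an example. In their model, $n$ measurements point the learner to a hypothesis class of pseudo-dimension $d$ that approximates the target uniformly. Examples are then used to select a hypothesis. They estimated the resulting error for a Sobolev class and read a trade-off from their upper bound. That argument does not say what linear information can do for a general class, or whether combinatorial dimensions have any bearing on it.

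We show that the fat-shattering dimension governs linear information as well. Let $R_n(\mathcal F,p)$ be the least $L_p(P)$-error that $n$ linear measurements can guarantee on $\mathcal F$, for the worst $P$. Let $v_k(\mathcal F)$ be the largest margin with which $\mathcal F$ shatters $k$ points. Our main result is that

$$\tfrac19\,v_{18n}(\mathcal F)\ \le\ R_n(\mathcal F,p)\ \le\ C_p\,v_{\lceil cn\rceil}(\mathcal F),\qquad 1\le p<2,\tag{1}$$

for every $n$ and every bounded, convex and symmetric class. The upper bound is false for all $p\ge2$. If only function values may be measured, it is false for all $p>1$.

For classes that are not convex, we determine the exact worst-case order of the number of measurements that replace a hypothesis class of pseudo-dimension $d$ together with the examples needed to search it. This gives an exchange rate between the two kinds of information, with matching upper and lower bounds.

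The paper proceeds as follows. Section 2 recalls the combinatorial dimensions. Section 3 defines $R_n$ and discusses earlier work. Section 4 treats arbitrary target classes, and Section 5 treats convex ones. Section 6 concludes, and the proofs are in the Appendix.

## 2. OVERVIEW OF COMBINATORIAL DIMENSIONS

All function classes are uniformly bounded sets of real measurable functions on a space $X$. We write $U$ for the set of measurable functions with $\|f\|_\infty=\sup_x|f(x)|\le1$. The restriction of $\mathcal F$ to a finite set $T$ is $\mathcal F|_T\subset\mathbb R^T$. The letters $c,C$ denote positive absolute constants and $C_p$ a constant depending only on $p$; their values may change from line to line. Throughout, $1\le p<\infty$.

As is customary, the classes to which we apply a ghost-sample argument are assumed permissible (Pollard [16, Appendix C]). No assumption is needed when $X$ is countable, and no constant depends on $X$.

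DEFINITION 1 (Shattering). A class $\mathcal F$ *$t$-shatters* $x_1,\dots,x_k$ if there are levels $r_1,\dots,r_k$ such that for every $\sigma\in\{-1,1\}^k$ some $f_\sigma\in\mathcal F$ satisfies $\sigma_i(f_\sigma(x_i)-r_i)\ge t$ for all $i$. The *fat-shattering dimension* $\operatorname{fat}(\mathcal F,t)$ is the largest such $k$. The *pseudo-dimension* is $\operatorname{Pdim}(\mathcal F)=\sup_{t>0}\operatorname{fat}(\mathcal F,t)$. We also put

$$v_k(\mathcal F)=\sup\{t>0:\operatorname{fat}(\mathcal F,t)\ge k\},\qquad \sup\emptyset=0 .$$

*Remark.* A convex symmetric class $t$-shatters $T$ if and only if $\mathcal F|_T\supset[-t,t]^T$. Indeed, the functions $g_\sigma=(f_\sigma-f_{-\sigma})/2\in\mathcal F$ satisfy $\sigma_ig_\sigma(x_i)\ge t$. The support function of their convex hull therefore dominates that of the cube.

DEFINITION 2 (Ratsaby and Maiorov [18]). The *pseudo-dimension width* and the *minimal partial information error* are

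$$\rho_d(\mathcal F)=\inf_{\operatorname{Pdim}(\mathcal H)\le d}\ \sup_{f\in\mathcal F}\ \inf_{h\in\mathcal H}\|f-h\|_\infty,\qquad I_{n,d}(\mathcal F)=\inf_N\sup_{y\in\mathbb R^n}\rho_d\big(\mathcal F\cap N^{-1}(y)\big),$$

where $N$ runs over linear operators with values in $\mathbb R^n$.

If $\rho_d(\mathcal F)<\epsilon$, then $\operatorname{fat}(\mathcal F,\epsilon)\le d$. This is because an approximating class shatters, with positive margin, every set that $\mathcal F$ shatters with margin $\epsilon$.

Let $\mathcal N(\mathcal F,t,m)$ be the least number of cubes of half-side $t$ that cover $\mathcal F|_T$, maximized over all $T$ with $|T|\le m$. We use two known estimates.

LEMMA 1 (see [2, Theorem 12.2]). *If $\mathcal F\subset U$, $\operatorname{Pdim}(\mathcal F)\le d$, $1\le d\le m$ and $0<t<1$, then $\mathcal N(\mathcal F,t,m)\le(2em/(td))^d$.*

LEMMA 2 (Rudelson and Vershynin [20, Theorem 4.4]). *There is an absolute constant $c_0\in(0,1]$ with the following property. If $\mathcal F\subset U$, $0<t<1/2$, and $\operatorname{fat}(\mathcal F,c_0t)\le D$ for a real $D>0$, then*

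$$\ln\mathcal N(\mathcal F,t,m)\le CD\ln^2\frac{2+m/D}{t}.$$

*Remark.* The result in [20] has a smaller power of the logarithm, and has the dimension itself in place of $D$. An upper bound may be substituted, because the right-hand side increases with $D$ up to an absolute factor. If the dimension is zero, one cube suffices.

## 3. THE DISTRIBUTION-FREE RADIUS OF INFORMATION

An *information operator of cardinality $n$* is a map $N=[L_1,\dots,L_n]$ whose components are linear functionals. Its radius on $\mathcal F$ is

$$r(N,\mathcal F,L_p(P))=\sup_y\ \inf_h\ \sup_{f\in\mathcal F\cap N^{-1}(y)}\|f-h\|_{L_p(P)} .$$

Let $\Delta$ be the supremum of the distances between two members of $\mathcal F$ that have the same information. The radius lies between $\Delta/2$ and $\Delta$.

DEFINITION 3. The *distribution-free radius of information* is

$$R_n(\mathcal F,p)=\sup_P\ \inf_N\ r(N,\mathcal F,L_p(P)),$$

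where $P$ runs over probability distributions on $X$ and $N$ over operators of cardinality at most $n$.

For convex symmetric $\mathcal F$, the inner infimum lies between the Gelfand width

$$d^n(\mathcal F,L_p(P))=\inf_N\ \sup_{f\in\mathcal F\cap\ker N}\|f\|_{L_p(P)}$$

and twice that width. As in [18, Definition 4], the operator may depend on $P$. Otherwise point masses would turn the problem into recovery in the uniform norm. Our operators depend on $P$ only through unlabeled points drawn from it.

DEFINITION 4. A *pool of size $b$* is the random functional

$$L(f)=\frac1b\sum_{i=1}^b\sigma_if(x_i),$$

where the $x_i$ are drawn from $P$, the $\sigma_i$ are uniform signs, and all are independent.

A pool of size one amounts to an example. A larger pool reveals a single number about many labels.

Several general bounds on $R_n$ are known. Gaussian measurements bound Gelfand widths in a Hilbert space by a Gaussian mean width (Pajor and Tomczak-Jaegermann [15]; see also Carl and Pajor [5]). With the entropy estimates of Mendelson, Rudelson and Vershynin [14, 20], this gives $R_n(\mathcal F,2)=O(n^{-\alpha})$ when $v_k=O(k^{-\alpha})$ and $\alpha>1/2$. Such bounds involve all smaller scales. They are of no use for a class such as $\mathcal H+\epsilon U$, which is the kind of class that Definition 2 produces. The papers [20, 27] also obtain coordinate sections of convex bodies from combinatorial dimensions, with good constants when the codimension is proportional to the size of the domain.

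A second line of work uses function values only. Temlyakov [22] bounds their error in $L_2$ by the Kolmogorov width in the uniform norm. Ullrich [24] bounds their uniform error on a convex class by $n+1$ times the entropy number. The survey of Krieg and Ullrich [12] gives bounds in $L_p$ under decay assumptions on the entropy numbers. To our knowledge, no bound at a single scale such as (1) was known for $p>1$.

The radius is a guarantee for all targets at once. If an operator need only succeed on each fixed target with high probability, then for $p\le2$ it is enough to apply the Johnson–Lindenstrauss lemma [9] to a net in $L_2(P)$. Theorem 3 below shows that the uniform guarantee is strictly more expensive.

Our proofs borrow several ideas. Sampling at geometrically spaced rates and summing within buckets comes from data-stream algorithms (Charikar *et al.* [6], Indyk and Woodruff [8]). The use of volumes of coordinate projections follows [20, 27]. Bozzai, Reis and Rothvoss [3] estimated the Gaussian measure of a zonotope by writing it as an average of simpler zonotopes. We obtain such an average from the volume sampling of Dereziński, Warmuth and Hsu [7].

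## 4. ARBITRARY TARGET CLASSES

One exact measurement can identify any member of a finite class. For classes that are not convex we therefore consider $\mathcal F+\epsilon U$, the set of all targets uniformly within $\epsilon$ of $\mathcal F$. Put

$$\omega_1(\epsilon)=\ln(1/\epsilon),\qquad \omega_p(\epsilon)=\epsilon^{1-p}\quad(p>1).$$

THEOREM 1. *Let $\mathcal F\subset U$, $0<\epsilon<1/2$, $0<\delta<1$ and $d\ge1$. Assume one of the following:*

(a) *$\operatorname{Pdim}(\mathcal F)\le d$, in which case put $\ell=\ln(1/\epsilon)$;*

(b) *$\operatorname{fat}(\mathcal F,c_0\epsilon)\le d$, in which case put $\ell=\ln^2(1/\epsilon)$.*

*Then there are*

$$n\le C_p\,\omega_p(\epsilon)\big(d\ell+\ln(1/\delta)\big)$$

*independent pools $L_1,\dots,L_n$, whose sizes do not depend on $P$, with the following property. For every $P$, with probability at least $1-\delta$, all $f,f'\in\mathcal F$ with $\max_i|L_i(f-f')|\le2\epsilon$ satisfy $\|f-f'\|_{L_p(P)}\le18\epsilon$. In particular,*

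$$R_n(\mathcal F+\epsilon U,p)\le20\epsilon .$$

The proof is in Section A.1. There is a converse for each individual class.

THEOREM 2. *Let $\mathcal F\subset U$ and $\epsilon,t>0$. If $8n\ln(1+1/\epsilon)<\operatorname{fat}(\mathcal F,t)$, then $R_n(\mathcal F+\epsilon U,1)\ge t/4-\epsilon$.*

The proof is in Section A.2. Let $n(\epsilon)$ be the least $n$ with $R_n(\mathcal F+\epsilon U,1)\le20\epsilon$. For every class $\mathcal F\subset U$, the two theorems give

$$\frac{\operatorname{fat}(\mathcal F,100\epsilon)}{8\ln(1+1/\epsilon)}\ \le\ n(\epsilon)\ \le\ C\big(1+\operatorname{fat}(\mathcal F,c_0\epsilon)\big)\ln^3(1/\epsilon).\tag{2}$$

Under the absolute loss, then, the amount of linear information needed is the fat-shattering dimension, with no polynomial factor in $1/\epsilon$.

The next theorem shows that case (a) of Theorem 1 is optimal, logarithms included, even against operators designed for the class and the distribution.

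THEOREM 3. *For every $p$ and every $A\ge1$ there are $c',\epsilon_0,d_0>0$ with the following property. For all integers $d\ge d_0$ and all $0<\epsilon\le\epsilon_0$ there is a class $\mathcal H\subset U$ on a finite set, with $\operatorname{Pdim}(\mathcal H)\le d$, such that*

$$R_n(\mathcal H+\epsilon U,p)\ge A\epsilon\qquad\text{whenever}\qquad n\le c'\,d\,\omega_p(\epsilon)\ln(1/\epsilon).$$

The proof is in Section A.3.

We can now compare measurements with examples. Consider the task of determining every target in $\mathcal H+\epsilon U$ to accuracy $20\epsilon$, for the worst $\mathcal H\subset U$ of pseudo-dimension $d$ and small $\epsilon$.

The argument of Section A.1, with pools of size one, shows that $C_pd\epsilon^{-p}\ln(1/\epsilon)$ examples suffice. Conversely, suppose $\mathcal H$ consists of indicator functions and contains zero. Then the observed points must meet every set of the class whose probability exceeds $(40\epsilon)^p$. By the lower bound on nets of Komlós, Pach and Woeginger [11], the same order is necessary, even if the points may be chosen. The orders are therefore as follows.

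| Loss | Examples | Linear measurements | Ratio |
|---|---|---|---|
| $L_1$ | $d\,\epsilon^{-1}\ln(1/\epsilon)$ | $d\ln^2(1/\epsilon)$ | $1/(\epsilon\ln(1/\epsilon))$ |
| $L_p,\ p>1$ | $d\,\epsilon^{-p}\ln(1/\epsilon)$ | $d\,\epsilon^{1-p}\ln(1/\epsilon)$ | $1/\epsilon$ |

The ratio has a simple interpretation. A single discrepancy of size one stays visible in a sum of about $1/\epsilon$ labels, each of which may be off by $\epsilon$. Theorem 3 shows that no linear operator can do better than exploit this.

## 5. CONVEX TARGET CLASSES

For convex classes neither the enlargement by $\epsilon U$ nor the factors $\omega_p$ and $\ell$ are needed. A single operator serves all $p$.

THEOREM 4. *Let $\mathcal F$ be convex and symmetric, with $\operatorname{fat}(\mathcal F,\epsilon)\le d$ for an integer $d\ge1$. For every $P$ there is an operator $N$ of cardinality at most $Cd$ such that every $f\in\mathcal F\cap\ker N$ satisfies*

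$$\|f\|_\infty\le Cd\epsilon\qquad\text{and}\qquad P\{|f|>s\epsilon\}\le\frac{C\ln^5s}{s^2}\quad\text{for all }s\ge2.\tag{3}$$

*The operator consists of values at points that do not depend on $P$, and of sums of values at points drawn from $P$. The random construction succeeds with probability at least $1/2$.*

The proof is in Section A.4. Integrating (3) leads to our main result.

THEOREM 5. *For every convex symmetric class $\mathcal F$ and every $n\ge1$,*

$$\tfrac19\,v_{18n}(\mathcal F)\le R_n(\mathcal F,p)\le C_p\,\kappa_p(n)\,v_{\lceil cn\rceil}(\mathcal F),$$

*where $\kappa_p(n)=1$ for $p<2$ and $\kappa_p(n)=n^{1-2/p}\ln^3(2n)$ for $p\ge2$.*

Let $e_d(\mathcal F)$ be the infimum of the radii at which $2^d$ balls of the uniform norm cover $\mathcal F$.

COROLLARY 1. *Let $\mathcal F$ be convex and symmetric, $p<2$, and $n,d\ge1$. Then*

$$R_{n+Cd}(\mathcal F,p)\le C_p\,I_{n,d}(\mathcal F),\qquad R_{Cd}(\mathcal F,p)\le C_p\min\{\rho_d(\mathcal F),\,e_d(\mathcal F)\}.$$

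Both statements are proved in Section A.5. The first inequality says that, in the scheme of [18], the hypothesis class and all of the examples can be replaced by $Cd$ further measurements. The second reverses Carl's inequality [4] at each individual index, at the price of passing from the uniform norm to $L_p(P)$.

Function values cannot do the same. Let $B_1^m$ be the unit ball of $\ell_1^m$, regarded as a class on $m\ge d$ points, and take $\mathcal F=dB_1^m$. Then $v_d(\mathcal F)=1$. Under the uniform distribution, any $m-1$ function values leave an error of at least $dm^{-1/p}$. For $1<p<2$, a constant error can thus require of order $d^p$ function values, while $Cd$ linear measurements suffice.

Finally, the restriction $p<2$ in (1) is necessary.

THEOREM 6. (a) *If $d$ is sufficiently large and $d\le n\le cd\ln^2d$, there is a convex symmetric class $\mathcal F$ on a finite set with*

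$$v_d(\mathcal F)\le50,\qquad R_n(\mathcal F,2)\ge c\sqrt{d/n}\,\ln d .$$

(b) *For all $n,d\ge1$, the class $\mathcal F=dB_1^{nd}+U$ satisfies*

$$v_d(\mathcal F)\le2,\qquad R_n(\mathcal F,p)\ge(d-1)(nd)^{-1/p}.$$

The proof is in Section A.6. Take $n$ to be any fixed multiple of $d$. Then part (a) shows that the factor $\kappa_2(n)$ must be at least of order $\ln n$. Part (b) shows that the power $n^{1-2/p}$ is exact for $p>2$.

## 6. CONCLUSIONS

In the distribution-free setting, the radius of linear information is a combinatorial quantity. For convex symmetric classes it is equivalent to the shattering margin precisely when $p<2$. For arbitrary classes and the absolute loss, the number of measurements and the fat-shattering dimension agree up to logarithms of the accuracy. For classes described by a pseudo-dimension, the worst-case number of measurements is determined up to constants.

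We have not determined the power of the logarithm in Theorem 5 at $p=2$, which lies between $1$ and $3$, or the best upper power in (2). Our bounds also concern information only. Any member of the class that is consistent with the measurements is an accurate estimate, but finding one may be computationally hard.

## APPENDIX: PROOFS OF RESULTS

We write $\mathbf P$ and $\mathbf E$ for probability and expectation over our random constructions. For a vector, $|\cdot|$ is the Euclidean norm. If $Z$ is a sum of independent indicators with mean $\mu$, then for $x\ge0$ and integers $r\ge1$,

$$\mathbf P\{Z<\mu/2\}\le e^{-\mu/8},\qquad \mathbf P\{Z\ge2\mu+x\}\le e^{-x},\qquad \mathbf P\{Z\ge r\}\le\mu^r/r!\,.\tag{4}$$

### A.1. Proof of Theorem 1

Let $\nu=\lceil K(d\ell+\ln(1/\delta))\rceil$, where $K=K(p)$ is large, and let $J=\lceil\log_2(1/\epsilon)\rceil$. For $0\le j\le J$ take $\lceil\nu2^{j(p-1)}\rceil$ pools of size $2^j$. Their total number is at most $C_p\nu\,\omega_p(\epsilon)$. Put $\tau=6\epsilon$.

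CLAIM 1. *If $\|g\|_\infty\le2$ and $\|g\|_{L_p(P)}>3\tau$, then the expected number of pools with $|L(g)|>\tau$ is at least $\nu/4$.*

*Proof.* Let $q_j=P\{|g|>2^j\tau\}$. Since $2^{J+1}\tau\ge2$,

$$(3\tau)^p<\tau^p+\sum_{j=0}^J(2^{j+1}\tau)^pq_j .$$

Hence $\sum_j2^{jp}q_j\ge(3^p-1)/2^p\ge1$.

A pool of size $2^j$ contains a point with $|g|>2^j\tau$ with probability at least $\frac12\min\{1,2^jq_j\}$. Given the points and the other signs, at least one of the two signs at that point makes $|L(g)|>\tau$. The expected number is therefore at least

$$\frac\nu4\sum_j2^{j(p-1)}\min\{1,2^jq_j\}\ \ge\ \frac\nu4\min\Big\{1,\sum_j2^{jp}q_j\Big\}=\frac\nu4.\qquad\blacksquare$$

Let $B$ be the event that some $g\in\mathcal F-\mathcal F$ has $\|g\|_{L_p(P)}>3\tau$ and $|L_i(g)|\le2\epsilon$ for all $i$. Draw an independent copy $L_i'$ of each pool. Let $B'$ be the event that some $g\in\mathcal F-\mathcal F$ has $|L_i(g)|\le2\epsilon$ for all $i$, and $|L_i'(g)|>6\epsilon$ for at least $\nu/8$ indices. By Claim 1 and (4), $\mathbf P(B)\le2\mathbf P(B')$.

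The two systems together use $m\le8\nu(2/\epsilon)^p$ points. Condition on both systems, and exchange each $L_i$ with $L_i'$ independently with probability $1/2$. This does not change their joint distribution.

On the $m$ points, $\mathcal F-\mathcal F$ is covered by $\mathcal N(\mathcal F,\epsilon,m)^2$ cubes of half-side $2\epsilon$. If $B'$ occurs, the center $g_0$ of one of these cubes has $|L_i(g_0)|\le4\epsilon$ for all $i$, and $|L_i'(g_0)|>4\epsilon$ for at least $\nu/8$ indices. For a fixed $g_0$, this prescribes the outcome of at least $\nu/8$ exchanges. Thus

$$\mathbf P(B)\le2\,\mathcal N(\mathcal F,\epsilon,m)^2\,2^{-\nu/8}.$$

Lemma 1 in case (a), and Lemma 2 in case (b), give

$$\ln\mathcal N(\mathcal F,\epsilon,m)\le C_pd\big(\ell+\ln^2(\nu/d)\big),$$

with $C_p$ independent of $K$. For large $K$ this is at most $\nu/50$, and then $\mathbf P(B)\le2e^{-\nu/25}\le\delta$.

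Finally, suppose that $f+\epsilon w$ and $f'+\epsilon w'$ have the same information, where $w,w'\in U$. Then $|L_i(f-f')|\le2\epsilon$ for all $i$. Outside $B$, the two targets are therefore within $20\epsilon$ of each other. ■

### A.2. Proof of Theorem 2

The following is the usual volume comparison.

LEMMA 3. *Let $\mathcal K$ be a convex symmetric class and $N$ an operator of cardinality $n$. Let $f_\sigma\in\mathcal K$ be given for each $\sigma\in\{-1,1\}^k$, and let $\eta>0$ satisfy $(1+2/\eta)^n<e^{k/8}$. Then there are $\sigma,\sigma'$ differing in at least $k/4$ places, and $w\in\mathcal K$, such that*

$$N(f_\sigma-f_{\sigma'}-\eta w)=0 .$$

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the sign vectors. Hence there are at least $e^{k/8}$ sign vectors at mutual distance at least $k/4$.

The gauge of $N(\mathcal K)$ is a seminorm on a space of dimension at most $n$. Factor out its null space. The open balls of radius $\eta/2$ about the corresponding points $Nf_\sigma$ lie in the ball of radius $1+\eta/2$. By comparing volumes, two of them intersect. For these two, $N(f_\sigma-f_{\sigma'})\in\eta N(\mathcal K)$. ■

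Choose a $t$-shattered set of $k>8n\ln(1+1/\epsilon)$ points, with witnesses $f_\sigma$, and let $P$ be uniform on it. Apply Lemma 3 with $\mathcal K=U$ and $\eta=2\epsilon$. The functions $f_\sigma-\epsilon w$ and $f_{\sigma'}+\epsilon w$ belong to $\mathcal F+\epsilon U$ and have the same information. Their distance in $L_1(P)$ is at least $t/2-2\epsilon$. ■

### A.3. Proof of Theorem 3

Here $X=\{1,\dots,m\}$ and $U=[-1,1]^m$. We first show that every operator has a total sensitivity of at most $n$ to distribute among the coordinates.

LEMMA 4. *For every linear $N:\mathbb R^m\to\mathbb R^n$ there are weights $w_i\ge0$ with $\sum_iw_i\le n$ such that the following hold.*

(i) *If $|t|w_i\le1$, then $t\mathbf e_i\in\ker N+U$, where $\mathbf e_i$ is the $i$th unit vector.*

(ii) *If the coordinates of $g$ are independent and $g_i$ is uniform on $[-s_i,s_i]$, with $s_i\ge0$, then*

$$\mathbf P\{g\in\ker N+U\}\ge\exp\Big(-C\sum_is_i^2w_i^2\Big).$$

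*Proof.* We may assume that $N$ has rank $n\ge1$. By a theorem of Lewis [13], after an invertible linear change of coordinates in $\mathbb R^n$ the columns of $N$ have the form $w_iu_i$, where

$$w_i\ge0,\qquad |u_i|=1,\qquad \sum_iw_iu_iu_i^{T}=I .$$

Taking traces gives $\sum_iw_i=n$. For (i), the vector $\xi$ with $\xi_j=tw_i\langle u_i,u_j\rangle$ lies in $U$ and satisfies $N\xi=N(t\mathbf e_i)$.

For (ii), we first replace each $g_i$ by $s_i\gamma_i$, with $\gamma_i$ standard Gaussian, as in Vaaler [25]. This does not increase the probability. To see this, note that $\ker N+U$ is convex and symmetric. By Prékopa's theorem [17], the conditional probability of the event given one coordinate is an even log-concave function of that coordinate. It is therefore nonincreasing in the absolute value of the coordinate. Moreover, $|s_i\gamma_i|$ stochastically dominates $|g_i|$. So the coordinates can be replaced one at a time.

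It remains to prove that

$$\mathbf P\{Y\in Z\}\ge e^{-C\operatorname{tr}\Sigma},\qquad Z=N(U)=\sum_iw_i[-u_i,u_i],\tag{5}$$

for a centered Gaussian vector $Y$ with covariance $\Sigma$. In our case $\operatorname{tr}\Sigma=\sum_is_i^2w_i^2$.

Let $y_1,\dots,y_{2n}$ be independent, each equal to $u_i$ with probability $w_i/n$, and put $S=\sum_jy_jy_j^T$. For $k$ independent copies of a vector in $\mathbb R^l$ with second moment matrix $I/n$, the Cauchy–Binet formula shows that the sum of their outer products has expected determinant $k(k-1)\cdots(k-l+1)n^{-l}$. For a unit vector $z$, the number $z^T\operatorname{adj}(S)z$ is the determinant of the compression of $S$ to $z^\perp$. Applying the formula with $l=n-1$ and with $l=n$, we find

$$\mathbf E\operatorname{adj}(S)=\frac n{n+1}\,(\mathbf E\det S)\,I .$$

Let $\mathbf E^*$ be expectation after reweighting the law of $y=(y_j)$ by $\det S/\mathbf E\det S$. Since $\operatorname{adj}(S)$ is positive semidefinite,

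$$\mathbf E^*S^{-1}\preceq I.\tag{6}$$

The reweighting does not change the law of any single $y_j$. Indeed, put $S'=S-y_jy_j^T$, so that $\det S=\det S'+y_j^T\operatorname{adj}(S')y_j$. By the same computation, $\mathbf E\operatorname{adj}(S')$ is a multiple of $I$. Since $|y_j|=1$, the conditional expectation $\mathbf E(\det S\mid y_j)$ is constant.

Comparing support functions now shows that $Z$ is the finite Minkowski average $\mathbf E^*Z_y$ of the sets $Z_y=\frac12\sum_j[-y_j,y_j]$. Gaussian measures are log-concave, so

$$\ln\mathbf P\{Y\in Z\}\ge\mathbf E^*\ln\mathbf P\{Y\in Z_y\},$$

where the probability on the right is over $Y$ alone.

For fixed $y$ with $\det S>0$ we have $Y=\sum_j\langle S^{-1}y_j,Y\rangle y_j$. The coefficients are centered Gaussian, and their variances $a_j^2$ add up to $\operatorname{tr}(S^{-1}\Sigma)$. By Šidák's inequality [21], the probability that all of them lie in $[-\frac12,\frac12]$ is at least the product of the individual probabilities. Each of these is at least $e^{-Ca_j^2}$. For $a_j^2\le1/8$ this follows from Chebyshev's inequality, and otherwise the probability is at least $c/a_j$. Thus

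$$\ln\mathbf P\{Y\in Z_y\}\ge-C\operatorname{tr}(S^{-1}\Sigma),$$

and (5) follows from (6). ■

Next we construct a class containing sparse functions of many different heights. Each height makes a separate demand on the weights.

LEMMA 5. *Let $m\ge4$ and $K\ge1$, and let $\mathcal S$ be a nonempty set of powers of two in $[2K,m]$. For $s\in\mathcal S$ put $q_s=(K/s)^p$, and let $1\le E_s\le q_sm/32$. Let $\mathcal H_s$ be a list of $\lceil4m^3e^{E_s}\rceil$ random vectors in $\mathbb R^m$. All coordinates of all vectors are independent; each is zero with probability $1-q_s$ and otherwise uniform on $[-s,s]$. Put $\mathcal H=\{0\}\cup\bigcup_s\mathcal H_s$. Then, with probability at least $3/4$,*

$$R_n(\mathcal H+U,p)\ge\frac K{16}-1\qquad\text{whenever}\qquad n\le c_1K^{-p}\sum_{s\in\mathcal S}s^{p-1}E_s,\tag{7}$$

*where $c_1>0$ is an absolute constant.*

*Proof.* Let $P$ be uniform, and let $n$ be the largest integer allowed in (7). First fix an operator $N$, with weights $w_i$. For $g\in\mathcal H_s$, condition on the support of $g$ and apply Lemma 4. Since $q_s\le1/2$,

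$$\mathbf P\{g\in\ker N+U\}\ge\prod_i\big(1-q_s+q_se^{-Cs^2w_i^2}\big)\ge e^{-h_s},\qquad h_s=C'q_s\sum_i\min\{1,s^2w_i^2\},$$

with an absolute constant $C'$. Summing two geometric series gives

$$\sum_ss^{p-1}h_s=C'K^p\sum_i\sum_s\min\{1/s,\,sw_i^2\}\le4C'K^p\sum_iw_i\le4C'K^pn .$$

With $c_1=1/(4C')$, it follows that $h_s\le E_s$ for some $s\in\mathcal S$. Fix such an $s$.

By (4), $g$ has at least $q_sm/4$ coordinates of absolute value at least $s/2$, except with probability $e^{-q_sm/16}\le\frac12e^{-E_s}$. In that case $\|g\|_{L_p(P)}\ge K/8$. So each member of $\mathcal H_s$ satisfies

$$g\in\ker N+U\qquad\text{and}\qquad\|g\|_{L_p(P)}\ge K/8\tag{8}$$

with probability at least $\frac12e^{-E_s}$. The probability that no member does is at most $e^{-2m^3}$.

Now consider the orthogonal projections onto subspaces of codimension at most $n$. In the operator norm, this set contains a net of mesh $\beta=1/(2m^{3/2})$ with at most $(3/\beta)^{m^2}\le e^{m^3}$ elements. With probability at least $3/4$, condition (8) has a solution in $\mathcal H$ for every kernel in this net.

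Let $N$ be arbitrary, and take the solution $g=z+\xi$ for a nearest kernel in the net. Here $z$ lies in that kernel and $\xi\in U$. Since $|z|\le2m^{3/2}$, projecting $z$ onto $\ker N$ moves it by at most $1$. Hence $g-2w\in\ker N$ for some $w\in U$. The targets $g-w$ and $w$ lie in $\mathcal H+U$, have the same information, and are at distance at least $K/8-2$. ■

We now prove the theorem. Put $M=1/\epsilon$, and apply Lemma 5 with

$$K=16(A+1),\qquad m=\lceil dM^{p+1}\rceil,\qquad E_s=\frac{d\ln M}{32}.$$

Let $\mathcal S$ consist of the powers of two in $[\sqrt M,M]$. The hypotheses of the lemma hold for large $M$ and $d$. The sum $\sum_ss^{p-1}E_s$ is at least a positive multiple, depending on $p$, of $d\,\omega_p(\epsilon)\ln(1/\epsilon)$. For $d\ge d_0(p)$, the lists contain at most $M^{d/16}$ vectors in all.

It remains to bound the pseudo-dimension. Suppose that $\mathcal H$ shatters a set $T$ of $d$ points. At each point of $T$, at least one of the two signs forces a nonzero value. Hence at least $r=2^{d-1}$ of the random vectors have $d/2$ or more nonzero coordinates in $T$.

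For a fixed $T$ and a single vector, this has probability at most $2^d(K/\sqrt M)^{d/2}\le M^{-d/8}$, provided $M\ge(4K)^4$. By (4), the probability that some $T$ is shattered is at most $m^dM^{-dr/16}$. This is less than $1/4$ for $d\ge d_0(p)$.

Some realization therefore satisfies both (7) and $\operatorname{Pdim}(\mathcal H)<d$. The class $\epsilon\mathcal H\subset U$ has the required properties. ■

### A.4. Proof of Theorem 4

The first step uses function values to make the dimension decay at larger scales. It is the only step that needs convexity.

LEMMA 6. *Let $\mathcal F$ be convex and symmetric, with $\operatorname{fat}(\mathcal F,1)\le d$. There is a set $S$ of at most $Cd$ points such that $\mathcal G=\{f\in\mathcal F:f|_S=0\}$ satisfies $\operatorname{fat}(\mathcal G,t)\le Cd/t$ for all $t\ge1$.*

*Proof.* Let $\lambda=4/c_0$. For finite $S$ put

$$\psi(S)=\operatorname{vol}(\mathcal F|_S)\big/(2\lambda)^{|S|},\qquad\psi(\emptyset)=1 .$$

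Call $S$ *extremal* if $\psi(S)\ge\psi(T)$ for all $T\subset S$. We first bound the size $k$ of a nonempty extremal set.

Put $V=\lambda^{-1}\mathcal F|_S$ and $Q=[-1,1]^S$. Then $\operatorname{vol}V=2^k\psi(S)>0$. Adding the edges of $Q$ to the convex set $V$ one at a time gives

$$\operatorname{vol}(V+Q)=\sum_{T\subset S}2^{k-|T|}\operatorname{vol}(V|_T)=2^k\sum_{T\subset S}\psi(T)\le2^k\operatorname{vol}V .$$

On the other hand, $\int_{V+Q}\operatorname{vol}(V\cap(x+Q))\,dx=2^k\operatorname{vol}V$. So $(V-x)\cap Q$ has volume at least $1$ for some $x$. At least $2^k$ cubes of half-side $1/4$ are needed to cover this set. Its fat-shattering dimension at scale $c_0/4$ is at most $d$. Lemma 2 gives $k\ln2\le Cd\ln^2(8+4k/d)$, and hence $k\le Cd$.

Every finite set contains an extremal subset on which $\psi$ is at least as large. Since $\mathcal F$ is bounded, it follows that $\sup\psi<\infty$. Choose an extremal $S$ with $\psi(S)\ge\frac12\sup\psi$, and again write $k=|S|$.

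Suppose that $\mathcal G|_T\supset[-t,t]^T$, where $t\ge1$ and $|T|=l\ge1$. Then $T\cap S=\emptyset$ and $l\le d$. We argue as in Rogers and Shephard [19]. With $\beta=l/(k+l)$ we have $\mathcal F\supset(1-\beta)\mathcal F+\beta\mathcal G$. So over each point of $(1-\beta)\mathcal F|_S$, the fiber of $\mathcal F|_{S\cup T}$ contains a cube of half-side $\beta t$. Consequently

$$2\ge\frac{\psi(S\cup T)}{\psi(S)}\ge(1-\beta)^k\Big(\frac{\beta t}\lambda\Big)^l\ge\Big(\frac{\beta t}{e\lambda}\Big)^l,$$

where $(1-\beta)^k=1$ if $k=0$. Thus $lt\le2e\lambda(k+l)\le Cd$. ■

Apply Lemma 6 to $\mathcal F/\epsilon$, and include the values on $S$ in the operator. After dividing $\mathcal G$ by a large absolute constant, we may assume that

$$\operatorname{fat}(\mathcal G,t)\le d/t\qquad\text{for all }t\ge c_0/6 .$$

By symmetry, this implies $\|g\|_\infty\le d$ for all $g\in\mathcal G$.

Let $u\ge1/4$, and restrict $\mathcal G$ to $m$ points. Take the part of this restriction that lies in a cube of half-side $2u$, rescale it to the unit cube, and apply Lemma 2 with $t=1/3$. This part is covered by at most $\exp\big(C(d/u)\ln^2(2+mu/d)\big)$ cubes of half-side $u$. Multiplying these bounds over $u=t/4,\ t/2,\ t,\dots$ gives

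$$\ln\mathcal N(\mathcal G,t/4,m)\le C\,\frac dt\,\ln^2\Big(2+\frac{mt}d\Big),\qquad t\ge1.\tag{9}$$

Given points $x_1,\dots,x_m$, associate with each center $g_0$ of such a cover the index set $\{i:|g_0(x_i)|>3t/4\}$. We obtain a family $\mathcal A_t$, whose size is controlled by (9), such that every $g\in\mathcal G$ has some $A\in\mathcal A_t$ with

$$\{i:|g(x_i)|>t\}\subset A\subset\{i:|g(x_i)|>t/2\}.\tag{10}$$

*The measurements.* Let $j_0$ be a large absolute integer, to be fixed below, and put $\theta=2^{-j_0}/1280$. There is one stage for each $j\ge j_0$ with $2^j\le d$. At stage $j$ put

$$s=2^j,\qquad n=\lceil d/j^2\rceil,\qquad m=\lceil\theta sn\rceil .$$

Draw $x_1,\dots,x_m$ from $P$, and assign each index independently and uniformly to one of $n$ buckets. For each bucket, measure the sum of the values at its points. Over all stages this takes at most $Cd$ measurements.

Fix a stage. In what follows, $t$ runs over powers of two. Since $m\le sd$, inequality (9) provides an absolute constant $C_1\ge40$, independent of $j_0$, such that

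$$\ln|\mathcal A_t|\le E_t:=C_1dj^2/t,\qquad 1\le t\le4s .$$

This holds on any $2m$ or fewer points, and we choose $C_1$ so that it remains true when the full index set is added to $\mathcal A_1$. Note that $E_t\ge10j$. Put

$$D=\sum_{1\le t\le s/2}tE_t=C_1dj^3,\qquad k=\lceil30D/s\rceil\le60D/s .$$

If $j_0$ is large enough, then $k\le n/100$ and $m\le2\theta sn$. For $g\in\mathcal G$ write

$$\pi(t)=P\{|g|>t\},\qquad Z(t)=\#\{i\le m:|g(x_i)|>t\}.$$

CLAIM 2. *For each $1\le t\le4s$, with probability at least $1-4e^{-E_t}$, all $g\in\mathcal G$ satisfy*

$$m\pi(t)\le2Z(t/2)+7E_t,\qquad Z(t)\le2m\pi(t/2)+7E_t.\tag{11}$$

*Proof.* Draw a second sample of size $m$, with counts $Z'$. Condition on both samples, form $\mathcal A_t$ on the $2m$ points, and exchange corresponding points at random.

For $A\in\mathcal A_t$, let $a$ and $a'$ be the numbers of its elements in the first and second sample. Each pair contributes independently to $a'-2a$. Its contribution is either a nonpositive constant, or is $1$ or $-2$ with equal probability. Since $(e^{1/3}+e^{-2/3})/2<1$, we have $\mathbf P\{a'-2a>6E_t\}\le e^{-2E_t}$. By (10) and a union bound,

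$$\mathbf P\{\exists g:\ Z'(t)>2Z(t/2)+6E_t\}\le e^{-E_t}.\tag{12}$$

The same holds with the two samples interchanged.

A binomial variable has a median within $1$ of its mean [10]. Suppose some $g$ violates the first inequality in (11). With conditional probability at least $1/2$ we have $Z'(t)\ge m\pi(t)-1$, and then the event in (12) occurs. Suppose some $g$ violates the second inequality. With conditional probability at least $1/2$ we have $Z'(t/2)\le m\pi(t/2)+1$, and then the interchanged event occurs. Each violation therefore has probability at most $2e^{-E_t}$. ■

Now condition on the sample, and form the families $\mathcal A_t$ on it. In each member of $\mathcal A_{2s}$ with at least $k$ elements, select one subset $B$ of size $k$. Let $W(B)$ be the set of indices outside $B$ that share a bucket with an element of $B$.

CLAIM 3. *With probability at least $1-(j+1)e^{-10j}$ over the assignment to buckets, every selected set $B$ has the following properties.*

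(i) *At least $k/2$ buckets contain exactly one element of $B$.*

(ii) *For all $1\le t\le s/2$ and $A\in\mathcal A_t$, we have $|A\cap W(B)|\le2(k/n)|A|+3E_t$.*

*Proof.* Assign the elements of $B$ in turn. Whatever the earlier assignments, each lands in an occupied bucket with probability at most $k/n\le1/100$. The probability of $k/4$ or more such collisions is at most $2^k100^{-k/4}\le e^{-k/3}$. Each collision spoils at most two elements, so fewer collisions give (i). There are at most $e^{E_{2s}}$ selected sets, and $k\ge6E_{2s}$. Hence (i) fails with probability at most $e^{-E_{2s}}$.

Given the buckets of $B$, each other index lies in $W(B)$ independently, with probability at most $k/n$. By (4), property (ii) fails for a given pair $A,B$ with probability at most $e^{-3E_t}$. For each of the $j$ values of $t$ there are at most $e^{2E_t}$ pairs. ■

The failure probabilities in Claims 2 and 3, summed over all scales and stages, are less than $1/2$. Fix an outcome for which all the conclusions hold, and let $g\in\mathcal G$ have all its bucket sums equal to zero.

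CLAIM 4. *At stage $j$ put $\Lambda=1+\sum_{1/2\le t\le s/8}t\pi(t)$. If $\theta\Lambda\le1/128$, then*

$$\pi(4\cdot2^j)\le180\,C_1\theta^{-1}j^54^{-j}.\tag{13}$$

*Proof.* We first show that $Z(2s)<k$. Otherwise, by (10), there is a selected set $B$ on which $|g|>s$. Write $W=W(B)$.

Consider a bucket containing exactly one element of $B$. Its other indices lie in $W$, and their values must cancel a number of absolute value greater than $s$. Their values of $\min\{|g|,s\}$ therefore add up to at least $s$. By Claim 3(i),

$$\frac{ks}2\le\sum_{i\in W}\min\{|g(x_i)|,s\}.$$

For $y\ge0$ we have $\min\{y,s\}\le1+\sum_{1\le t\le s/2}t\,1_{\{y>t\}}$. Apply Claim 3(ii) to the full index set and to the sets supplied by (10). This gives

$$\frac{ks}2\le\frac{2k}n\Big(m+\sum_{1\le t\le s/2}tZ(t/2)\Big)+6D .$$

For $t=1$ use $Z(1/2)\le m$, and for $t\ge2$ use the second inequality in (11). The expression in parentheses is then at most $8m\Lambda+14D$. Hence

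$$\frac{ks}2\le32\,\theta\Lambda\,ks+7D\le\frac{ks}4+7D .$$

This contradicts $ks\ge30D$.

So $Z(2s)<k$. The first inequality in (11) now gives $m\pi(4s)\le2k+7E_{4s}\le3k$. Since $m\ge\theta sd/j^2$ and $k\le60C_1dj^3/s$, inequality (13) follows. ■

Finally, choose $j_0$ so large that, in addition,

$$720\,C_1\sum_{i\ge j_0}i^52^{-i}\le\frac1{256}.$$

We prove (13) at every stage by induction on $j$. In the sum defining $\Lambda$, use $\pi(t)\le1$ for $t\le2^{j_0+1}$. The remaining terms have $t=4\cdot2^i$ with $j_0\le i<j$, and are covered by the induction hypothesis. Thus

$$\theta\Lambda\le5\theta2^{j_0}+720\,C_1\sum_{i\ge j_0}i^52^{-i}\le\frac1{128},$$

and Claim 4 applies.

If $2^j>d$, then (13) holds trivially, because $\|g\|_\infty\le d$. So (13) holds for all $j\ge j_0$. Since $j_0$ and $\theta$ are absolute constants, undoing the normalization gives (3). ■

### A.5. Proof of Theorem 5 and Corollary 1

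A function satisfying (3) has

$$\|f\|_{L_p(P)}^p\le\epsilon^p\Big(2^p+Cp\int_2^{Cd}s^{p-3}\ln^5s\,ds\Big).$$

For $p<2$ the integral is bounded independently of $d$. For $p\ge2$ it is at most $C_pd^{p-2}\ln^6(2d)$. In both cases

$$\|f\|_{L_p(P)}\le C_p\,\kappa_p(d)\,\epsilon.\tag{14}$$

Put $d=\lceil cn\rceil-1$, with $c$ so small that the operator of Theorem 4 has cardinality at most $n$. Every $\epsilon>v_{d+1}(\mathcal F)$ satisfies $\operatorname{fat}(\mathcal F,\epsilon)\le d$. So for $d\ge1$ the upper bound follows from (14). For $d=0$ it follows from $\|f\|_\infty\le v_1(\mathcal F)$.

For the lower bound, let $0<t<v_{18n}(\mathcal F)$. Choose $T$ with $|T|=18n$ and $\mathcal F|_T\supset[-t,t]^T$, and let $P$ be uniform on $T$. Put

$$\mathcal K=\{f\in\mathcal F:|f|\le t\text{ on }T\},$$

and choose $f_\sigma\in\mathcal K$ with $f_\sigma|_T=t\sigma$. Since $9^n<e^{18n/8}$, Lemma 3 applies with $\eta=1/4$ to any $N$ of cardinality $n$. The function

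$$z=\tfrac49f_\sigma-\tfrac49f_{\sigma'}-\tfrac19w$$

lies in $\mathcal F\cap\ker N$, and $\|z\|_{L_p(P)}\ge\|z\|_{L_1(P)}\ge\frac49\cdot\frac t2-\frac t9=\frac t9$. This proves the theorem.

For the corollary, let $\epsilon>I_{n,d}(\mathcal F)$. Some operator $N$ of cardinality $n$ has $\rho_d(\mathcal F\cap\ker N)<\epsilon$. The class $\mathcal F\cap\ker N$ is convex and symmetric, and its fat-shattering dimension at scale $\epsilon$ is at most $d$. Append to $N$ the operator that Theorem 4 provides for this class, and use (14).

The same argument without $N$ gives the bound by $\rho_d$. Finally $\rho_d\le e_d$, because a class of $2^d$ functions has pseudo-dimension at most $d$. ■

### A.6. Proof of Theorem 6

(a) Apply Lemma 5 with

$$p=2,\qquad m=d^2,\qquad E_s=\frac{d\ln d}s,\qquad K=\tfrac12\sqrt{c_1d/n}\,\ln d .$$

Let $\mathcal S$ consist of the powers of two in $[d^{1/4},d^{1/2}]$. For large $d$ and the stated range of $n$ we have $32\le K\le d^{1/16}$, and the hypotheses of the lemma hold. Moreover $\sum_ssE_s\ge\frac14d\ln^2d$, so $n$ satisfies the condition in (7). With probability at least $3/4$, the convex symmetric class

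$$\mathcal F=\operatorname{conv}(\mathcal H\cup-\mathcal H)+U$$

therefore has $R_n(\mathcal F,2)\ge K/32$.

We now bound $v_d(\mathcal F)$. Fix a set $T$ of $d$ points. Call a vector of $\mathcal H_s$ *heavy on $T$* if it has at least $24d/s$ nonzero coordinates in $T$. By (4), a given vector is heavy with probability at most

$$\Big(\frac{eK^2}{24s}\Big)^{24d/s}\le d^{-3d/s}=e^{-3E_s}.$$

For large $d$, the list $\mathcal H_s$ has at most $e^{2E_s}$ members. By (4) again, the probability that $3s$ or more of them are heavy is at most $e^{-3sE_s}=d^{-3d}$. There are at most $d^{2d}$ sets $T$. So with probability at least $3/4$, every $T$ has at most $\sum_s3s\le6\sqrt d\le d/2$ heavy vectors. Fix a realization with both properties.

Suppose that $\mathcal F|_T\supset[-t,t]^T$. Let $\phi$ be an extreme point of the set of vectors in $[-1,1]^T$ that are orthogonal on $T$ to all the heavy vectors. At least $d/2$ coordinates of $\phi$ equal $\pm1$.

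A vector that is not heavy has $\ell_1$-norm at most $24d$ on $T$. Hence $\sum_{i\in T}\phi_if(i)\le25d$ for every $f\in\mathcal F$. Choosing $f$ with $f|_T=t\operatorname{sgn}\phi$ gives $td/2\le25d$. Thus $v_d(\mathcal F)\le50$.

(b) Every member of $\mathcal F$ has $\ell_1$-norm at most $2d$ on any $d$ points, so $v_d(\mathcal F)\le2$.

Let $P$ be uniform on the $nd$ points, and let $N$ have cardinality $n$. One of the weights in Lemma 4 satisfies $w_i\le1/d$. By part (i) of that lemma, $z=d\mathbf e_i-\xi\in\ker N$ for some $\xi\in U$. Both $z$ and $-z$ belong to $\mathcal F$, and $\|z\|_{L_p(P)}\ge(d-1)(nd)^{-1/p}$. ■
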